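# First-Order High-SNR Capacity of Noncoherent Massive MIMO with Adaptive-Threshold ADCs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an i.i.d. Rayleigh block-fading uplink with $K$ users, $N$ antennas, coherence time $T$ and no prior channel knowledge. Each real sample is digitized once, without analog combining, by a $B$-bit converter whose thresholds may depend on earlier outputs. For receivers that digitize symbols as they arrive, we prove that the sum capacity is $2BM(1-M/2T)$, where $M=\min\{N,T,\frac{K}{2B}\log(1+\mathrm{SNR})\}$. The error is at most $O\big(K(B+\log(2+N/K))^2\big)$ plus a $\log\log\mathrm{SNR}$ term. Receivers that learn the channel from pilots alone obey a different law: when the converters are the bottleneck, they lose twice as much to first order. For $K\le N\le T^2/K$, we also determine the capacity with an analog block buffer, with an error of order $\sqrt{NK}$ up to logarithms. The bounds are nonasymptotic and are informative when $N/K$, $T/K$ and $\log\mathrm{SNR}$ are large. Computational cost is not constrained.

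## I. Introduction

Low-precision analog-to-digital converters (ADCs) make large antenna arrays affordable, but the few bits they deliver must reveal both the channel and the data. Wen, Wang, Jin, Wong and Ting [1] proposed Bayes-optimal joint channel-and-data (JCD) estimation to ease this burden. Their replica analysis indicates that JCD estimation improves considerably on pilot-only reception, that the quantizer setting matters, and that a gap to perfect channel knowledge persists. This raises a basic question. If the inputs, thresholds and decoder are all optimized, what does the unknown channel cost, and how much of that cost does JCD estimation recover?

Without quantization, the high-SNR answer is classical. The capacity has pre-log $m(1-m/T)$ with $m=\min\{K,N,\lfloor T/2\rfloor\}$, and pilots attain it [2], [3]. For fixed thresholds, capacity bounds and achievable rates appear in [4]–[6].

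Adaptive thresholds are known to be much more powerful. They give exponential error decay in one-bit compressed sensing [7]. The closest works are [8] and [9]. In [8], thresholds are adapted for pilot-based channel estimation, including a version with sample-and-hold circuits, and the analysis uses the Cramér–Rao bound. In [9], adaptive thresholds and analog combining yield one bit per comparator at high SNR over a known channel. We are not aware of a capacity characterization for adaptive thresholds under unknown fading.

Our contributions are as follows.

- We determine the capacity of causal and of pilot-only receivers, to the accuracy stated in the abstract. The converses allow arbitrary inputs from cooperating users. The achievability proofs use independent users.
- When the converters are the bottleneck and $N\le T/2$, the leading loss from the raw output rate $2BN$ is $BN^2/T$ with JCD estimation and $2BN^2/T$ without it.
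- An analog buffer raises the converter-limited capacity to $2BT(1-e^{-N/T})$ to first order. As $N/T$ grows, the three first-order laws approach the ratio $1:2:4$.

*Notations.* Logarithms are to base 2, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the operator norm. Entropy is $\mathsf H$. The letter $c$ denotes absolute constants that may change from line to line, while $c_0,c_1,c_2$ are fixed absolute constants.

## II. System Model

As in [1], a block is received as
$$Y=\tfrac1{\sqrt K}HX+W .$$
Here $H\in\mathbb C^{N\times K}$ and $W\in\mathbb C^{N\times T}$ have i.i.d. $\mathcal{CN}(0,1)$ and $\mathcal{CN}(0,\sigma^2)$ entries. The matrices $H,W,X$ are independent, and $\mathbb E\|X\|_F^2\le KT$. We put $\rho=1/\sigma^2<\infty$ and $L=2^B$.

The real and imaginary parts of the entries of $Y$ are the *samples*. To digitize a sample, the receiver chooses $L-1$ thresholds, possibly infinite, and learns which of the resulting $L$ intervals contains the sample. Each sample is digitized once, and $Q$ denotes the sequence of outputs. We consider three nested classes of receivers.

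- **Buffered.** The samples are read in any order. The order and the thresholds may depend on all earlier outputs.
- **Causal (JCD).** Symbols are read in time order. Within a symbol, antennas are read in order, real part first. Thresholds may depend on all earlier outputs.
- **Pilot-only.** The receiver is causal, and the first $T_{\mathsf t}$ columns of $X$ are deterministic. Thresholds in a data symbol may depend only on the pilot outputs and on earlier outputs of that same symbol. The decoder is unrestricted.

Let $C_{\rm buf}\ge C_{\rm JCD}\ge C_{\rm pilot}$ be the suprema of $I(X;Q)/T$ over inputs and receivers in each class. For $C_{\rm pilot}$, the supremum also runs over $T_{\mathsf t}$ and the pilots. These rates are achieved by coding over independent blocks.

## III. Bayes-Optimal JCD Quantization

### A. The Quantile Receiver

Let $X$ have i.i.d. $\mathcal{CN}(0,1)$ entries, with no pilots. Before reading a sample, the receiver computes its predictive distribution from the joint posterior of $(H,X)$. It then places the thresholds so that all $L$ intervals are equally likely. This is possible because the noise makes the distribution continuous. On antennas that are not used, all thresholds are $+\infty$.

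The rule applies Horstein's posterior bisection [10] to the JCD posterior of [1]. With $n$ antennas in use, the outputs are independent and uniform, so
$$I(X;Q)=2BnT-\mathsf H(Q\mid X). \tag{1}$$
We therefore never need to analyze the bilinear posterior. It suffices to bound the number of bits that describe $Q$ once $X$ is known.

### B. Intuition in the Single-User Channel

The following picture is not used in the proofs. Take a real noiseless channel with $K=B=1$. Antenna $n$ can supply the $n$th binary digit of the current symbol, provided its own gain is known to about $n$ digits. Learning these digits takes $n$ of its $T$ outputs, which leaves $\sum_n(T-n)_+$ bits for data.

A pilot-only receiver keeps every antenna in training until the last one is ready. For $N\le T/2$ it spends $N^2$ outputs on the channel, rather than $N^2/2$.

## IV. Performance Analysis

### A. Parameters

Define
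$$M=\min\Big\{N,\;T,\;\frac K{2B}\log(1+\rho)\Big\},\qquad M'=\min\{M,T/2\}.$$
The error terms involve
$$\ell_0=B+\log\Big(2+\frac NK\Big),\qquad \ell_1=B+\log\Big(2+\frac{N+T}K\Big),\qquad \omega=\log\log(4+\rho).$$

### B. Analytical Results

**Theorem 1.** For all positive integers $K,N,T,B$ and all $\rho>0$,
$$\Big|C_{\rm JCD}-2BM\Big(1-\frac M{2T}\Big)\Big|\le cK\ell_0^2+\omega,$$
$$\Big|C_{\rm pilot}-2BM'\Big(1-\frac{M'}{T}\Big)\Big|\le cK\ell_0^2+\omega .$$
The lower bound on $C_{\rm JCD}$ is attained by the quantile receiver with Gaussian inputs and no pilots.

*Proof:* See Appendices B and D.

When the converters are the bottleneck, the error shrinks together with the loss.

**Theorem 2.** If $N\le T/2$ and $\log\rho\ge 2BN/K+c_1\ell_1^2$, then
$$\Big|2BN-C_{\rm JCD}-\frac{BN^2}T\Big|\le\frac NT\big(cK\ell_1^2+\omega\big),$$
$$\Big|2BN-C_{\rm pilot}-\frac{2BN^2}T\Big|\le\frac NT\big(cK\ell_1^2+\omega\big).$$

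*Proof:* See Appendices B and D.

The third result removes the restriction on the reading order.

**Theorem 3.** If $K\le N\le T^2/K$, then for all $B$ and $\rho$,
$$\Big|C_{\rm buf}-\min\big\{K\log(1+\rho),\;2BT(1-e^{-N/T})\big\}\Big|\le c\big(\sqrt{NK}\,\ell_1^3+\omega\big).$$

*Proof:* See Appendices E and F.

**Example 1** (Converter-limited regime). Fix $B$. Let $N/K\to\infty$ and $N/T\to\nu\in(0,\infty)$, with $K\log(1+\rho)\ge2BN$ and $\omega=o(T)$. The errors in Theorems 1 and 3 are then $o(T)$, which gives the following limits.

| Receiver | $\lim C/(2BT)$ | Value as $\nu\to\infty$ |
|---|---|---|
| Pilot-only | $u(1-u)$, with $u=\min\{\nu,\frac12\}$ | $1/4$ |
| Causal JCD | $u(1-u/2)$, with $u=\min\{\nu,1\}$ | $1/2$ |
| Buffered | $1-e^{-\nu}$ | $1$ |

## V. Discussions

### A. The Cost of the Unknown Channel

In Example 1, causal JCD reception halves the loss for $\nu\le\frac12$ and doubles the capacity for $\nu\ge1$. Pilots are thus suboptimal to first order, in contrast to the unquantized channel.

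The three limits do not involve the number of users. Moreover, $1-e^{-\nu}=\nu-\nu^2/2+O(\nu^3)$, so even an analog buffer leaves the leading quadratic loss unchanged.

### B. Fixed Thresholds

Suppose that no threshold of a causal receiver depends on outputs of its own symbol. Given the channel, the noise and the past, the outputs of a symbol only locate the input among fewer than $2NL$ hyperplanes in $\mathbb R^{2K}$. The usual count of regions, as in [4], bounds the rate by $2K(\ell_0+\log e)$, which is $o(T)$ in Example 1. Adaptation within a symbol is therefore necessary for the causal laws above.

### C. Scope

Fixed-threshold rates lie inside our error terms, so the theorems do not decide the replica formulas of [1]. The constants are not optimized. The converter-limited regime requires an SNR exponential in $BN/K$, and we give no efficient implementation of the quantile receiver.

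## VI. Conclusion

We obtained first-order high-SNR capacity laws for three classes of adaptive-threshold receivers under unknown Rayleigh block fading. When the converters are the bottleneck and $N$ is small relative to $T$, the cost of learning the channel is quadratic in $N$. Steering the thresholds with the JCD posterior removes half of the pilot-only cost, and no causal receiver removes more to first order. A constant gap per user and an efficient receiver remain open.

## Appendix A: Preliminaries

**Real form.** Multiply $X,W,Y$ by $\sqrt2$ and identify $\mathbb C^K$ with $\mathbb R^d$, where $d=2K$. The samples become
$$y_{jt}=\langle a_j,x_t\rangle+w_{jt},\qquad j\le2N,\quad w_{jt}\sim\mathcal N(0,\sigma^2).$$
The vectors $b_n=a_{2n-1}$ are i.i.d. $\mathcal N(0,I/d)$, with density $\varphi$, and $a_{2n}=Jb_n$ for a fixed orthogonal matrix $J$. Gaussian input means $x_t\sim\mathcal N(0,I)$. In general, $P_t=\mathbb E|x_t|^2/d$ satisfies $\sum_tP_t\le T$.

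Throughout, $\Lambda\ge L(2+N/K)$ is a free parameter and $\ell=\log\Lambda\ge2$. Let $A$ be the matrix with rows $a_j$. The standard bound $\mathbb E\|A\|^2\le c(1+N/K)$ gives
$$\mathbb P(\|A\|>\Lambda)\le \frac{c}{L\Lambda}. \tag{2}$$

**Trees.** A *tree* assigns thresholds to the $2N$ samples of one symbol as functions of the preceding outputs of that symbol. A *word* is an output sequence whose intervals are all nonempty. A sample is *$\delta$-close* if it lies within $\delta$ of one of its thresholds.

**Prediction bound.** Suppose a variable with at most $L$ values differs from a prediction with probability $p$. Then its entropy given the prediction is at most
$$3\ell p+2\Lambda^{-2}. \tag{3}$$
To see this, take the cross-entropy with weight $1-\Lambda^{-2}$ on the predicted value and $\Lambda^{-2}/L$ on each other value.

**Channel posterior.** Fix $X$ and an initial segment $q$ of the outputs that has positive probability. It determines an interval $I_{jt}$ for each sample read. Put $g_{jt}(z)=\mathbb P(z+w\in I_{jt})$. Then
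$$\mathbb P(q\mid X)=\prod_nZ_n,\qquad Z_n=\int\varphi(b_n)\prod g_{jt}(\langle a_j,x_t\rangle)\,db_n, \tag{4}$$
where the inner product runs over the samples read at antenna $n$.

Given $(X,q)$, the $b_n$ are independent. Each has a density $f_n\le\varphi/Z_n$ that equals $\varphi$ times a log-concave function. Let $\Sigma_j$ be the posterior covariance of $a_j$, where $j$ belongs to antenna $n$. Then
$$\Sigma_j\preceq I/d,\qquad \det(d\Sigma_j)^{-1/2}\le e^{d/2}/Z_n. \tag{5}$$
The first bound is the Brascamp–Lieb variance inequality [11]. The second holds because the differential entropy of $f_n$ lies between $-\log\sup f_n$ and $\frac12\log\det(2\pi e\Sigma_j)$.

Log-concavity is preserved by linear maps and convolution, and a log-concave density on $\mathbb R$ with standard deviation $s$ is at most $1/s$ [12]. Hence, for fixed $x$ and fresh noise $w$,
$$\langle a_j,x\rangle+w\ \text{ has posterior density at most }\ \frac1{s_j(x)},\qquad s_j(x)=(x^\top\Sigma_jx+\sigma^2)^{1/2}. \tag{6}$$

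## Appendix B: Converses for Theorems 1 and 2

The main step shows that a tree chosen with little channel knowledge has few words that any input can reach.

**Lemma 1.** Suppose the tree of a causal receiver for symbol $t$ is determined by the outputs $q$ of symbols $1,\dots,\tau$, where $\tau<t$. Hold $A$, the noise and this tree at their realized values. Let $\mathcal M(R)$ be the number of words produced as the input ranges over $|x|\le R\sqrt d$. Then
$$\mathbb E\big[\mathcal M(R)\mathbf 1\{\|A\|\le\Lambda\}\mid X\big]\le\Lambda^{12d}\,N L^{2\tau}\big(1+\ln(1+2R/\sigma)\big).$$

*Proof.* Condition on $(X,q)$. Put $s(x)=\min_js_j(x)$ and $r(x)=\sqrt d\,s(x)/\Lambda^5$. By (5), $r$ is 1-Lipschitz.

*Step 1: a cover.* Choose a maximal family of points $z_i$ in the input ball such that the balls with center $z_i$ and radius $r(z_i)/4$ are disjoint. By maximality and the Lipschitz property, the balls of radius $r(z_i)$ cover the input ball.

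The small balls lie in $\{|x|\le\sqrt d(2R+\sigma)\}$. The integral of $r^{-d}$ over each of them is at least $5^{-d}v_d$, where $v_d$ is the volume of the unit ball. Use $s^{-d}\le\sum_js_j^{-d}$ and substitute $u=\Sigma_j^{1/2}x$. The number of points is then at most
$$(5\Lambda^5)^d\sum_j\frac{\det(d\Sigma_j)^{-1/2}}{v_d}\int_{|u|\le2R+\sigma}\frac{du}{(|u|^2+\sigma^2)^{d/2}} .$$
The integral is at most $v_d(1+d\ln(1+2R/\sigma))$. By (5), the number of points is therefore at most
$$\Lambda^{8d}\big(1+\ln(1+2R/\sigma)\big)\sum_nZ_n^{-1}.$$

*Step 2: one ball.* Put $\eta=s(z_i)/\Lambda^4$. If $\|A\|\le\Lambda$ and $|x-z_i|\le r(z_i)$, then $|A(x-z_i)|\le\sqrt d\,\eta$. So there is a set $S$ of $\min\{d,N\}$ antennas outside which every sample generated by $z_i$ lies within $\eta$ of the interval named by the word of $x$.

Fix $S$, for which there are at most $\Lambda^d$ choices. We bound the expected number of words with this property. The antennas are independent, so we may sum over their outputs one antenna at a time, starting from the last.

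An antenna in $S$ contributes a factor of at most $L^2$. For any other antenna, the $L^2$ output pairs partition the plane using fewer than $L^2$ thresholds. More than one pair qualifies only if a sample is within $\eta$ of one of these thresholds. By (6), this antenna contributes at most $1+2L^4/\Lambda^4\le1+d/N$.

Each ball thus yields at most $\Lambda^dL^{2d}e^d\le\Lambda^{4d}$ words in expectation.

*Step 3: averaging over $q$.* By (4),
$$\mathbb E[Z_n^{-1}\mid X]\le\sum_q\prod_{m\ne n}Z_m=L^{2\tau}.$$
For the equality, fix the channels and sum the outputs in reverse order. Each of the $2\tau$ outputs of antenna $n$ contributes $L$, and every other output contributes 1. ∎

Write $I(X;Q)\le I(X;Q\mid H)=\sum_tI_t$, where $I_t=I(X;q_t\mid Q^{t-1},H)$ and $q_t$ is the word of symbol $t$. Clearly $I_t\le2BN$. The Gaussian maximum-entropy bound and Jensen's inequality give $I_t\le K\log(1+\rho P_tN/K)$.

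For a third bound, let $k_t=\max\{1,\lceil|x_t|/\sqrt d\rceil\}$. The noise $w_t$ is independent of $(X,H,Q^{t-1})$, so
$$I_t\le\mathsf H(q_t\mid Q^{t-1},H,w_t)\le\mathsf H(k_t)+\mathbb E\log\mathcal M(k_t).$$
We have $\mathbb Ek_t\le1+\sqrt{P_t}$ and $\mathsf H(k_t)\le\log(e\,\mathbb Ek_t)$. Take $\Lambda=2^{\ell_0}$. By (2) and $\log\mathcal M\le2BN$, the event $\|A\|>\Lambda$ contributes at most $cK$. On its complement, apply Lemma 1 and Jensen's inequality. Altogether,
$$I_t\le\min\Big\{2BN,\ \ K\log\Big(1+\frac{\rho P_tN}K\Big),\ \ 2B\tau+cK\ell_0+\omega+c\log(2+P_t)\Big\}. \tag{7}$$
For a causal receiver, $\tau=t-1$. For a pilot-only receiver, $I_t=0$ when $t\le T_{\mathsf t}$, and $\tau=T_{\mathsf t}$ afterwards.

*Theorem 1.* The average of $\log(2+P_t)$ is at most $\log3$. Up to $cK\ell_0+\omega$, the two rates are therefore bounded by
$$\frac{2B}T\sum_t\min\{M,t-1\}\le2BM\Big(1-\frac M{2T}\Big),$$
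$$2B\Big(1-\frac{T_{\mathsf t}}T\Big)\min\{M,T_{\mathsf t}\}\le2BM'\Big(1-\frac{M'}T\Big).$$

*Theorem 2.* Since $P_t\le T$, the last entry of (7) is at most $2B\tau+\Gamma$, where $\Gamma=cK\ell_1+\omega$. For a causal receiver, use it when $t\le N$ and use $2BN$ otherwise. This gives $\sum_t I_t\le2BNT-BN^2+N\Gamma$.

For a pilot-only receiver, put $u=\min\{N,T_{\mathsf t}+\Gamma/2B\}$. Since $u\le N\le T/2$,
$$\sum_tI_t\le2Bu(T-T_{\mathsf t})\le2Bu(T-u)+u\Gamma\le2BN(T-N)+N\Gamma.\qquad∎$$

## Appendix C: Samples Rarely Fall Close to Thresholds

Call $A$ *regular* if both of the following hold.

- $\|A\|\le\Lambda$.
- For every set $S$ of rows from distinct antennas with $|S|\le K$ or $|S|=4K$, the product of the $k=\min\{|S|,d\}$ singular values of $A_S$ is at least $\kappa^k$.

Here $\kappa$ is a fixed negative power of $\Lambda$, chosen as follows. By the Bartlett decomposition, the squared product is a product of $k$ independent variables $\chi^2_m/d$, each with $m\ge K+1$. For these,
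$$\mathbb E(\chi_m^2/d)^{-K/2}\le\frac{K^{K/2}\sqrt\pi}{\Gamma((K+1)/2)}\le c^K .$$
By Markov's inequality, a given $S$ fails with probability at most $(c\kappa)^K$. There are at most $\Lambda^{4K}$ sets of size at most $4K$. A sufficiently large absolute exponent in $\kappa$, together with (2), therefore gives
$$\mathbb P(A\text{ is not regular})\le c/\Lambda. \tag{8}$$

**Lemma 2.** There is $c_0$ such that the following holds with
$$\delta(m)=2^{-Bm/K-c_0\ell^2}.$$
Fix a regular $A$ and any tree with at most $L^{2m}$ words, where $m\ge0$ is real. Let $x\sim\mathcal N(0,I)$ and $\sigma\le\delta(m)$. Then the expected number of $\delta(m)$-close samples is at most $14N/\Lambda^2$.

The tree may depend on $A$ in any way. This is needed because the receiver has already learned about the channel.

*Proof.* Let $U(\delta)$ count the $\delta$-close samples, and put $p(\delta)=\mathbb EU(\delta)/2N$.

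*Step 1: a coarse bound.* Put $\delta_0=2^{-Bm/K}\kappa\Lambda^{-8}$. Except with probability $\Lambda^{-2}$, we have $|w|\le\Lambda^{3/2}\sqrt K\sigma$. Suppose also that $U(\delta_0)>8K$. Then there are $4K$ rows $S$ from distinct antennas and a vector $\theta$ of their thresholds with
$$|A_Sx-\theta|\le\sqrt K\Lambda^2\delta_0 .$$
For fixed $(S,\theta)$, regularity and $v_d\le(2\pi e/d)^{d/2}$ show that this ellipsoid has Gaussian measure at most $(2\Lambda^2\delta_0/\kappa)^d$.

The pair $(S,\theta)$ is determined by the word, the set $S$ and $4K$ threshold indices. It thus has at most $L^{2m}\Lambda^{4d}$ values. A union bound gives
$$\mathbb P(U(\delta_0)>8K)\le2\Lambda^{-2}. \tag{9}$$

*Step 2: passing to a finer scale.* Let $\Lambda\sigma\le\delta\le\delta_0$. Put $\eta=\delta/\Lambda^2$ and $\delta'=\eta\kappa\Lambda^{-100}/2$. We claim that
$$p(\delta')\le\tfrac12p(\delta)+3\Lambda^{-2}. \tag{10}$$

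Let $x'=x+\eta g$, with $g\sim\mathcal N(0,I)$ independent. Predict each output by quantizing $\langle a_j,x'\rangle$ with the current thresholds. An error requires that the sample be $\delta$-close or that $|\eta\langle a_j,g\rangle-w_j|>\delta$. The latter has probability at most $2\Lambda^{-2}$.

By a fixed rule, select a set $S$ of $\min\{K,\lceil U(\delta')/2\rceil\}$ samples that are $\delta'$-close and come from distinct antennas. For $j\in S$, let $\xi_j\in\{1,\dots,L-1\}$ index a threshold within $\delta'$ of the sample. Put $\xi_j=0$ otherwise. Applying (3) to each entry of the word $q$ and of $\xi$ gives
$$\mathsf H(q,\xi\mid x')\le2N\ell\big(6p(\delta)+8\Lambda^{-2}\big).$$

On the other hand, $(q,\xi)$ determines $S$ and confines $y_S$ to a cube of side $2\delta'$. Given $x'$, the vector $x$ is Gaussian with covariance at least $\eta^2I/2$. By regularity, each value of $(q,\xi)$ has conditional probability at most $(2\delta'/\eta\kappa)^{|S|}$. Hence
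$$\mathsf H(q,\xi\mid x')\ge100\,\ell\,\mathbb E|S|.$$

Outside the event in (9), we have $U(\delta')\le8|S|$. Therefore $p(\delta')\le0.48\,p(\delta)+2.64\,\Lambda^{-2}$, which proves (10).

*Step 3: iteration.* Apply (10) $\lceil2\ell\rceil$ times, starting from $\delta_0$. This gives $p\le7\Lambda^{-2}$. Each application shrinks the scale by at most a fixed power of $\Lambda$. For large $c_0$, all scales used therefore exceed $\Lambda\delta(m)\ge\Lambda\sigma$. Since $p$ is nondecreasing, the lemma follows. ∎

## Appendix D: Achievability for Theorems 1 and 2

**Lemma 3.** Let the quantile receiver read the samples of antennas $1,\dots,n$ in a fixed order. Assign to antenna $k$ a radius $\delta_k\in[\Lambda\sigma,1]$. Let $V$ be the expected number of samples in the block that are close at the radius of their antenna. Then
$$I(X;Q)\ge2BnT-2K\sum_{k\le n}\log\frac{2\Lambda}{\delta_k}-3\ell V-\frac{cNT\ell}{\Lambda^2}.$$

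*Proof.* Put $b_k'=b_k+(\delta_k/\Lambda)g_k$, with independent $g_k\sim\mathcal N(0,I/d)$. Then
$$\mathsf H(Q\mid X)\le I(b;b')+\mathsf H(Q\mid X,b'),\qquad I(b;b')=K\sum_k\log(1+\Lambda^2/\delta_k^2).$$
Predict each sample from $X$ and $b'$. The mean square error is at most $2\delta_k^2/\Lambda^2$, so the error exceeds $\delta_k$ with probability at most $2\Lambda^{-2}$. Otherwise the predicted output is correct unless the sample is close. Now apply (3) and (1). ∎

Let $n\le N$ be a positive integer with
$$\log\rho\ge2Bn/K+c_1\ell^2 , \tag{11}$$
where $c_1$ is sufficiently large. We prove that
$$C_{\rm JCD}\ge2Bn-\frac{Bn^2}T-E,\qquad C_{\rm pilot}\ge2Bn-\frac{2Bn^2}T-E,\qquad E=c\Big(\frac{nK\ell^2}T+\frac{N\ell}\Lambda\Big). \tag{12}$$

*Causal receiver.* Give antenna $k$ the radius $\delta(m_k)$, where $m_k=\min\{n,K\lceil k/K\rceil\}$. Given $H$ and the earlier symbols, the tree for symbol $t$ is fixed and $(x_t,w_t)$ is fresh.

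For each of the at most $\Lambda$ values $m$ of $m_k$, truncate the tree after antenna $m$ and apply Lemma 2. With (8), this gives $V\le cNT/\Lambda$. Also,
$$2K\log\frac{2\Lambda}{\delta(m_k)}\le2Bk+cK\ell^2 .$$
Lemma 3 now yields the first bound in (12).

*Pilot-only receiver.* Let $s=\lceil n/K+c\ell^2/B\rceil$ with $c$ large, and put $T_{\mathsf t}=Ks$. If $T_{\mathsf t}>T$, the claimed bound is negative and there is nothing to prove.

Otherwise, each user in turn sends the complex symbol $\sqrt K$ alone, $s$ times. Each converter then sees one standard normal channel coefficient $u$ in $s$ noisy copies. Start from $[-R,R]$ with $R=2\sqrt{Bs}$. At each step, divide the current interval into $L$ equal parts and keep the part indicated by the output. The final midpoint $\hat u$ satisfies
$$|\hat u-u|\le2RL^{-s}+\max_i|w_i|+(|u|-R)_+ .$$
Since $\mathbb E(|u|-R)_+^2\le e^{-R^2/2}$, the mean square error is at most $cBs(L^{-2s}+\sigma^2)$. By the choice of $s$ and by (11), this is at most $(\delta(n)/\Lambda)^2$.

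In each data symbol, use Gaussian inputs and take quantiles conditional on the pilot outputs and the earlier outputs of that symbol. Then $\mathsf H(q_t\mid Q^{T_{\mathsf t}})=2Bn$. Predict the outputs from $x_t$ and the estimated channel, as in Lemma 3. Lemma 2 with $m=n$, together with (8) and (3), gives
$$\mathsf H(q_t\mid x_t,Q^{T_{\mathsf t}})\le cN\ell/\Lambda .$$
The data symbols are independent of each other and of the pilot outputs, so $I(X;Q)\ge\sum_{t>T_{\mathsf t}}I(x_t;q_t\mid Q^{T_{\mathsf t}})$. This proves the second bound in (12).

*Choice of parameters.* For Theorem 2, take $\Lambda=2^{\ell_1}$ and $n=N$.

For Theorem 1, take $\Lambda=2^{\ell_0}$ and $n=\lfloor M-c_1K\ell^2/B\rfloor$, with $M'$ in place of $M$ for pilots. If $n<1$, the lower bound is trivial. Otherwise (11) holds and $E\le cK\ell_0^2$. Replacing $n$ by $M$ or $M'$ changes the main terms by at most $cK\ell_0^2$. ∎

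## Appendix E: Achievability for Theorem 3

Take $\Lambda=2^{2\ell_1}$ and, with $c_2$ large, put
$$D=\lceil\sqrt{NK}\rceil,\qquad \Delta=\frac{c_2K\ell^2}B,\qquad m_*=\min\Big\{\frac{K\log(1+\rho)}{2B},\,T(1-e^{-N/T})\Big\}.$$
The target rate is $2Bm_*$, so we may assume $m_*\ge\Delta$. Starting from $m_0=0$, and as long as $m_{i-1}\le T$, define
$$\tau_i=\lfloor m_{i-1}\rfloor,\qquad m_i=m_{i-1}+D(1-\tau_i/T)+\Delta. \tag{13}$$
Induction gives $T-m_i\le Te^{-iD/T}$. Let $G$ be the largest index with $GD\le N$ and $m_G\le m_*-\Delta$. Maximality and $T-m_G\ge\Delta\ge K$ imply
$$m_G\ge m_*-D-2\Delta,\qquad G\le\sqrt{N/K},\qquad GD\le T\ell . \tag{14}$$
For large $c_2$, we also have $\sigma\le\delta(m_G)/\Lambda^2$.

*The reading order.* Use $GD$ antennas, in $G$ consecutive stages of $D$. The quantile receiver reads all samples of one antenna before moving to the next, real part first within each symbol.

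An antenna in stage $i$ begins with a *window* of $\tau_i$ symbols. The windows of a stage are laid end to end around the cycle $\{1,\dots,T\}$. Each symbol is therefore outside at most $D(1-\tau_i/T)+1$ of them.

*Window samples.* Fix an antenna $n$ in stage $i$. Condition on $X$ and on the channels and noise of the other antennas. The samples of antenna $n$ then form a tree in the standard Gaussian vector $\sqrt d\,b_n$, with rows $x_t/\sqrt d$ and $J^\top x_t/\sqrt d$.

Truncate this tree after the window, and apply Lemma 2 and (8) with $T$ in place of $N$. The window contains at most $cT/\Lambda$ samples that are $\delta(m_{i-1})$-close, in expectation.

Let $F_t$ be the event that all of the following hold.

- Symbol $t$ contains at most $K$ such window samples, counted over all stages.
- $A$ is regular.
- $|x_t|\le\Lambda\sqrt d$ and $|w_t|\le\frac12\sqrt K\,\delta(m_G)$.

By Markov's inequality, the average over $t$ of $\mathbb P(F_t^c)$ is at most $cN/(K\Lambda)$.

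*Induction over stages.* Let $E_{it}$ be the event that at most $K$ samples of symbol $t$ in stages $1,\dots,i$ are $\delta(m_i)$-close. The event $E_{0t}$ is certain. We claim that
$$\mathbb P(F_t\cap E_{i-1,t}\cap E_{it}^c)\le\frac{14N}{K\Lambda^2}. \tag{15}$$

Condition on $H$ and on the inputs and noise of all other symbols. The receiver then acts on symbol $t$ as a fixed tree. Put $\delta=\delta(m_{i-1})$. Take a $(\sqrt d\,\delta/\Lambda^2)$-net of the ball $|x|\le\Lambda\sqrt d$, of size at most $(3\Lambda^3/\delta)^d$.

On $F_t$, the nearest net point $x^\circ$ satisfies $|y_t-Ax^\circ|\le\sqrt K\delta$. So at most $K$ coordinates differ by more than $\delta$. On $F_t\cap E_{i-1,t}$, quantizing $Ax^\circ$ therefore predicts the outputs of earlier stages and the window outputs of stage $i$ with at most $3K$ errors.

The word through stage $i$ is thus determined by $x^\circ$, these corrections, and the non-window outputs of stage $i$. It belongs to a set $\mathcal W$, not depending on $(x_t,w_t)$, with
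$$|\mathcal W|\le(3\Lambda^3/\delta)^d\,\Lambda^{8K}L^{2D(1-\tau_i/T)+2}.$$

Prune the tree by setting all thresholds to $+\infty$ after stage $i$, or as soon as the outputs cease to be a prefix of a word in $\mathcal W$. For large $c_2$, the pruned tree has at most $2NL|\mathcal W|\le L^{2m_i}$ words. It agrees with the original tree through stage $i$ on $F_t\cap E_{i-1,t}$. Lemma 2 and Markov's inequality prove (15).

*The rate.* Give stage $i$ the radius $\delta(m_i)$. A symbol for which every $E_{it}$ holds has at most $GK$ close samples. By (15), the remaining case has average probability at most $cN/(K\Lambda)\le cK/N$. Hence $V\le cT(G+1)K$, and Lemma 3 gives
$$I(X;Q)\ge2BD\sum_{i\le G}(T-m_i-\Delta)-cT(G+1)K\ell .$$
By (13), $m_i+\Delta\le\tau_i+D+3\Delta$ and $D\sum_i(T-\tau_i)=T(m_G-G\Delta)$. Using (14),
$$\frac{I(X;Q)}T\ge2B(m_G-G\Delta)-2B\ell(D+3\Delta)-c(G+1)K\ell\ \ge\ 2Bm_*-c\sqrt{NK}\,\ell^3 .\qquad∎$$

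## Appendix F: Converse for Theorem 3

The unquantized coherent bound gives
$$C_{\rm buf}\le K\log(1+\rho N/K)\le K\log(1+\rho)+K\ell_1 .$$
For the other term, take $\Lambda=2^{\ell_1}$. We use the duality bound, as in [13]: for every sub-probability distribution $\mathsf R$ on output sequences,
$$I(X;Q)\le\mathbb E\log\frac{\mathbb P(Q\mid X)}{\mathsf R(Q)}. \tag{16}$$

*Step 1: the reference distribution.* For a set $\mathcal A$ of antennas and a matrix $\tilde X$, run the receiver as follows. Antennas outside $\mathcal A$ give uniformly random outputs. Antennas in $\mathcal A$ observe the channel with input $\tilde X$, but each output is replaced by a uniform one with probability $1/\Lambda$. The resulting law is
$$\mathsf R(q\mid\mathcal A,\tilde X)=L^{-2T(N-|\mathcal A|)}\prod_{n\in\mathcal A}\tilde Z_n .$$
Here $\tilde Z_n$ is given by (4) with $\tilde X$ in place of $X$ and with $\tilde g=(1-1/\Lambda)g+1/(L\Lambda)$ in place of $g$.

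Let $\mathsf R$ be the mixture of these laws with weights $2^{-{\rm len}(\mathcal A,\tilde X)}$, using the prefix code of Step 3. Fix $(X,q)$ and put $u_n=-\log Z_n\ge0$. For every encoded pair $(\mathcal A,\tilde X)$,
$$\log\frac{\mathbb P(q\mid X)}{\mathsf R(q)}\le{\rm len}(\mathcal A,\tilde X)+\sum_{n\notin\mathcal A}(2BT-u_n)+\sum_{n\in\mathcal A}\log\frac{Z_n}{\tilde Z_n}. \tag{17}$$
We may therefore choose the pair at random, depending on $(X,q)$, and average.

*Step 2: choosing $\mathcal A$.* Put $\gamma_k=2BT(1-(1-1/T)^k)$, so that $T(\gamma_{k+1}-\gamma_k)=2BT-\gamma_k$. Sort the $u_n$ as $u_{(1)}\ge\dots\ge u_{(N)}$. Let $k\ge0$ be maximal such that $u_{(i)}>\gamma_{N-i}$ for all $i\le k$.

Let $\mathcal A$ consist of the remaining $N-k$ antennas, and put $u=\gamma_{N-k}$. Then $u_n\le u\le2BT$ on $\mathcal A$. Telescoping gives
$$Tu+\sum_{n\notin\mathcal A}(2BT-u_n)\le T\gamma_N\le2BT^2(1-e^{-N/T})+2BT. \tag{18}$$
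If $\mathcal A$ is empty, no $\tilde X$ is needed.

*Step 3: choosing and encoding $\tilde X$.* Draw $G=\lceil\sqrt{N/K}\rceil$ independent uniform indices from the rows $j$ of antennas in $\mathcal A$. Assign symbol $t$ to a drawn index that minimizes $s_j(x_t)$, and call this minimum $s_t$.

Call $(j,t)$ *exceptional* if $j$ is a row of $\mathcal A$ and $s_j(x_t)<s_t$. A further uniform draw is the strict minimum with probability at most $1/(G+1)$. So the expected number of exceptional pairs is at most $2NT/G$.

For each drawn $j$, form a matrix $\Psi$ whose columns are orthogonal eigenvectors of $(d\Sigma_j)^{-1/2}$. Their lengths $\lambda_1,\dots,\lambda_d$ are the corresponding eigenvalues, rounded up to powers of two. By (5),
$$\lambda_k\ge1,\qquad \sum_k\log\lambda_k\le u+2d .$$
A symbol assigned to $j$ can be written as $x_t=\Psi v$ with $|v|\le\sqrt d\,s_t$.

Round $s_t$ up to $\bar s_t\in\{\sigma,2\sigma,4\sigma,\dots\}$, and put $\eta=\Lambda^{-5}$. By independent unbiased random rounding to adjacent grid points:

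- round the entries of $\Psi$ to multiples of $\eta/\sqrt d$, giving $\Psi'$;
- round each $v_k$ to a multiple of $\eta\bar s_t/\lambda_k$, giving $v'$.

Set $\tilde x_t=\Psi'v'$. The two terms of $\tilde x_t-x_t=(\Psi'-\Psi)v'+\Psi(v'-v)$ are uncorrelated. Hence, for every $a$,
$$\mathbb E\langle a,\tilde x_t-x_t\rangle^2\le\eta^2|a|^2\big(\mathbb E|v'|^2/d+\bar s_t^2\big)\le12\eta^2s_t^2|a|^2. \tag{19}$$

Encode each integer $z$ with the Elias code [14], of length at most $\log(1+|z|)+2\log(1+\log(1+|z|))+c$. The assumptions imply $K\le T$ and $u/d\le\Lambda$. By concavity, the costs are as follows.

- The integers describing $v'$ have $\sum\log(1+|z|)\le u+2d+d\log(2+1/\eta)$, so they cost at most $u+cK\ell$ bits.
- The drawn index and the exponent of $\bar s_t$ cost at most $c(\ell+\omega)$ bits per symbol on average, by the power constraint.
- Each $\Psi'$, together with its $\lambda_k$, costs at most $cd(u+d\ell)\le cKT\ell$ bits.
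- The set $\mathcal A$ costs $N\le T\sqrt{NK}$ bits.

Therefore
$$\mathbb E[{\rm len}-Tu]\le cT\big(\sqrt{NK}\,\ell+\omega\big). \tag{20}$$

*Step 4: the likelihood ratio.* Write $z=\langle a_j,x_t\rangle$ and $\tilde z=\langle a_j,\tilde x_t\rangle$. Jensen's inequality under the posterior $f_n$ gives
$$\log\frac{Z_n}{\tilde Z_n}\le\sum_{j,t}\mathbb E_{f_n}\log\frac{g_{jt}(z)}{\tilde g_{jt}(\tilde z)},$$
where the sum runs over the samples of antenna $n$. Since $\tilde g\ge\Lambda^{-2}$, each logarithm is at most
$$\min\big\{2\ell,\ \ 2/\Lambda+2\Lambda^2|g_{jt}(z)-g_{jt}(\tilde z)|\big\}.$$

Use the first bound for exceptional pairs. For the others, $|g_{jt}(z)-g_{jt}(\tilde z)|$ is at most the probability that $z+w$ lies within $|z-\tilde z|$ of an endpoint of $I_{jt}$. Split according to whether $|z-\tilde z|\le s_t\Lambda^{-3}$. Then (6) and (19) give
$$\mathbb E|g_{jt}(z)-g_{jt}(\tilde z)|\le4\Lambda^{-3}+12\Lambda^{-4}\,\mathbb E_{f_n}|a_j|^2 .$$
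The average of $\mathbb E_{f_n}|a_j|^2$ over $(X,q)$ is 1. The last sum in (17) therefore has expectation at most
$$4NT\ell/G+cNT/\Lambda\le cT\sqrt{NK}\,\ell .$$
Combining this with (16), (17), (18) and (20) completes the proof. ∎
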